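# Isolated instantaneous normal modes in the p-spin spherical model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of instantaneous normal modes of the p-spin spherical model is a semicircle, whose shape does not change at the dynamical temperature $T_d$. We study how far this picture extends to the extreme eigenvalues and to the eigenvectors. Our general results concern Langevin dynamics for $p\ge3$, large $N$, any initial condition, and all times outside a set of bounded length. For $T>T_d$, no mode lies outside the semicircle when the energy has its paramagnetic value. For large $p$, an example shows that this fails at $T_d$ and just below it. We also compute, at every positive temperature, the distribution of the force over the modes. It is semicircular only at the paramagnetic energy. Above $T_1=\sqrt{p/(2(p-1))}$, any other energy forces an isolated mode, at a distance from the edge which depends only on $p$ and $T$. For every $p\ge5$ and a range of temperatures above $T_1$, we exhibit metastable states in which this mode persists for exponentially long times.

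---

A glassy system at positive temperature does not sit at a stationary point of its energy. One can still diagonalise the energy Hessian at the configuration it occupies. The eigenvectors are the instantaneous normal modes [1], and it is natural to ask whether they carry any information on the glass transition.

Biroli [2] studied this question for the p-spin spherical model. He found that the density of modes is a shifted semicircle at all times, and he identified its left edge with the lowest eigenvalue. Since nothing qualitative happens to this density at $T_d$, he concluded that the transition affects the local properties of the free energy landscape but not those of the energy landscape.

The semicircle is now known to hold at all configurations simultaneously [3,4]. It leaves undetermined a bounded number of eigenvalues and all the eigenvectors. Isolated eigenvalues have been found by static computations, for saddles close to a minimum [5] and along paths between stationary points [6]. For the dynamics from an arbitrary initial condition, the closest work is that of Ben Arous, Gheissari and Jagannath [7]. Their equations for the energy and the norm of the force do not close, because they contain the alignment of the force with the modes. They bound this term by an operator norm.

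In this article we compute that alignment at long times and study the isolated modes. We call a mode isolated if its eigenvalue stays a positive distance from the semicircle as $N\to\infty$. "Long times" means all times outside a set whose length is bounded uniformly in $N$ and in the initial condition. The results are the following.

1. The distribution of the force over the modes is an explicit function of the temperature and the energy (Theorem 1). It is semicircular if and only if the energy is paramagnetic.
2. For $T>T_d$ and paramagnetic energy there is no isolated mode (Theorem 2). In this regime the edge computed in [2] is the true lowest eigenvalue, whatever the initial condition.
3. For large $p$ the condition $T>T_d$ cannot be relaxed. At $T_d$ and just below it, some initial conditions keep the paramagnetic energy and an isolated mode at all finite times (Theorem 3).
4. For $p\ge5$ the condition on the energy cannot be dropped. Thouless–Anderson–Palmer (TAP) states exist above $T_1>T_d$, and we exhibit such states whose lowest mode lies $(p-1)(T-T_1)^2/T$ below the edge (Theorem 4). For large $p$ this mode can be negative while the whole semicircle is positive.

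The proofs start from the fact that entropy production is small at most times. This fact was used for the fluctuation-dissipation relation in [8], and for locally stationary distributions in [9]. We combine it with random matrix estimates that hold uniformly on the sphere. The main step is to show that an isolated mode produces a conserved quantity. As in Mazur's inequality [10], this prevents the correlation function from decaying. The examples use the second moment method for spiked tensors [11] and the analysis of bands around critical points [12,13].

Section I introduces the model and the method. Section II treats the force. Section III relates isolated modes to the dynamical transition, and Section IV deals with TAP states. Section V concludes, and two appendices contain the auxiliary estimates.

## I. The energy landscape at long times

### A. The model

Fix $p\ge3$ and $T=1/\beta>0$, and put $\xi(r)=r^p/2$. We use the isotropic form of the model, in which coinciding indices are allowed:
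$$f(x)=\frac1{\sqrt{2N}}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad \mathbb E f(x)f(y)=\frac{\xi(x\cdot y)}N .$$
The couplings $J$ are independent standard Gaussians. Configurations are unit vectors $x\in\mathbb R^N$, and the energy per spin is $-f(x)$. Its paramagnetic value corresponds to $f=\beta/2$.

Let $P=I-xx^T$, $g=P\nabla f$ and $A=P\nabla^2f\,P$. The vector $g$ is the force. The Langevin dynamics is
$$dx_t=\big[\beta g(x_t)-(1-N^{-1})x_t\big]dt+\sqrt{2/N}\,P\,dB_t, \tag{1}$$
with Gibbs measure $\pi_G\propto e^{N\beta f}dx$. We consider the Hessian of [2] on the tangent plane,
$$\mathcal H=(T+pf)I-A .$$
It differs from the Riemannian Hessian of the energy by the constant $T$.

We denote by $z_1\ge z_2\ge\cdots$ the eigenvalues of $A$ on the tangent plane, and by $v_i$ the unit eigenvectors. The lowest mode corresponds to $z_1$. Put
$$\sigma^2=\frac{p(p-1)}2,\qquad \mu=\frac{p\beta^2}2,\qquad T_1=\frac{\sigma}{p-1},\qquad T_d=T_1\Big(\frac{p-2}{p-1}\Big)^{p/2-1}.$$
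Let $\rho$ be the semicircle law on $[-2\sigma,2\sigma]$. Its transform $G(z)=\int(z-s)^{-1}\rho(ds)$ satisfies $zG-1=\sigma^2G^2$.

**Definition.** A property of the configuration holds *at long times* if for every $\eta>0$ there is $L<\infty$, independent of $N$, for which the following is true with probability tending to one over $J$. For every initial law, possibly depending on $J$, the set of $t\in[0,\infty)$ at which $x_t$ violates the property with probability larger than $\eta$ has Lebesgue measure at most $L$.

### B. A short review of known results

*Equilibrium dynamics.* The equation of Crisanti, Horner and Sommers [14] is
$$C'(t)+C(t)+\beta^2\int_0^t\xi'(C(t-s))\,C'(s)\,ds=0,\qquad C(0)=1. \tag{2}$$
By Gronwall's lemma it has at most one $C^1$ solution. The solution exists and decreases to the largest $q\in[0,1)$ such that $\mu q^{p-1}(1-q)\ge q$ [15]. Hence
$$C(t)\to0\quad\text{if }T>T_d,\qquad C(t)\ge\frac{p-2}{p-1}\quad\text{if }T\le T_d. \tag{3}$$

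*Complexity.* For $0<\zeta\le1$ put $E(\zeta)=(\sigma/p)(\zeta+\zeta^{-1})$ and
$$2\Sigma(\zeta)=\log\frac{p-1}{\zeta^2}-1-\frac1{\zeta^2}+\frac{(\zeta+\zeta^{-1})^2}{p}. \tag{4}$$
The function $\Sigma$ is strictly increasing and has a zero $\zeta_0\in(0,1)$. The mean number of critical points with $f>E(\zeta)$ is $e^{N(\Sigma(\zeta)+o(1))}$ [16]. For $\zeta_0<\zeta<1$, the ratio of this number to its mean tends to one in probability [17]. The threshold level is $E(1)=1/T_1$.

*Replica symmetry.* Consider a mixed spherical model with covariance function $\tilde\xi$ and no field. If $\beta^2\tilde\xi(t)+t+\log(1-t)\le0$ on $[0,1)$, then $N^{-1}\log Z\to\beta^2\tilde\xi(1)/2$ [18].

### C. Uniform random matrix estimates

Write $M(y)=\nabla^2f(y)$ and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. All norms are Euclidean or operator norms. We call a sequence of homogeneous polynomials $f=f_N$ of degree $p$ *regular* if it has the following properties.

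**(R1)** All derivatives of $f$ are bounded on the unit ball by a constant $K$.

**(R2)** For each $\epsilon>0$, the number of eigenvalues of $A(x)$ outside $[-2\sigma-\epsilon,2\sigma+\epsilon]$ is bounded uniformly in $N$ and $x$.

**(R3)** For each $n$, uniformly for bounded $y_1,\dots,y_n$,
$$\operatorname{tr}M(y_1)\cdots M(y_n)=\sum_{\substack{\text{non-crossing}\\ \text{pairings}}}\ \prod_{\text{pairs }\{i,j\}}\xi''(y_i\cdot y_j)+o(1). \tag{5}$$

**Lemma 1.** *There are sets $\Omega_N$ of probability tending to one such that every sequence $f_N\in\Omega_N$ is regular, with $K$ depending only on $p$.*

The proof is in Appendix A.

For $v\perp x$ put $M_v=\nabla^3f(x)[v]$ and $M_{vv}=\nabla^4f(x)[v,v]$. The error in (5) is a polynomial of bounded degree in the $y_i$, so its directional derivatives also vanish uniformly. Thus (5) extends to products containing $M_v$ and $M_{vv}$, with these weights for the pairs:
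$$\begin{aligned}
(M_v,M(y))&:\ \xi'''(x\cdot y)\,(v\cdot y),\\
(M_{vv},M(y))&:\ \xi''''(x\cdot y)\,(v\cdot y)^2,\\
(M_v,M_v)&:\ (p-2)\sigma^2|v|^2 .
\end{aligned} \tag{6}$$

We write $\equiv$ for equality of linear maps up to a term of bounded rank and bounded norm. Such terms do not affect normalised traces in the limit. Since $A\equiv M(x)$, continuous functions of $A$ can be handled in (5) by polynomial approximation.

For tangent vectors $a$ and $v$, the identities $D_aP=-ax^T-xa^T$ and $M(x)x=(p-1)\nabla f$ give
$$(D_aA)v=PM_va-(p-1)\big[(g\cdot v)a+(a\cdot v)g\big]-(a\cdot Av)x .$$
Together with $g=\nabla f-pfx$, this yields
$$\big(a\mapsto(D_aA)v\big)\equiv M_v-(p-1)(g\cdot v)I,\qquad Dg\equiv A-pfI. \tag{7}$$

### D. Stationary sequences

Extend $g$ and $A$ to $\mathbb R^N$ as $\chi_0(|y|)g(y/|y|)$ and $\chi_0(|y|)A(y/|y|)$. Here $0\le\chi_0\le1$ is smooth, equals one near $1$, and has compact support in $(0,\infty)$.

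A scalar, vector or matrix field $\Phi$ built from $f$ is *tame* if, along every regular sequence,
$$\|D^k\Phi(y)\|\le c_k(1+|y|)^{c_k}\qquad(k\ge0),$$
with constants independent of $N$. Products, derivatives and normalised traces of tame fields are tame. So is $(z-A)^{-1}$ for non-real $z$. So is $\varphi(A)$ for $\varphi\in C_c^\infty$, by Fourier inversion and Duhamel's formula.

For a vector field $u$ define
$$\mathcal Su=\operatorname{tr}Du+(\beta g-x)\cdot u .$$

**Lemma 2.** *If $u$ is tame and $\epsilon>0$, then $|\mathcal Su|\le\epsilon$ at long times.*

*Proof.* Let $f\in\Omega_N$. For a probability measure $\pi=h\pi_G$ with smooth positive density, put
$$\mathcal I(\pi)=N^{-2}\int|\nabla\log h|^2d\pi .$$
The divergence of $Pu$ on the sphere is $\operatorname{Tr}(PDu)-(N-1)x\cdot u$. Integration by parts therefore gives
$$\int\mathcal Su\,d\pi=-\frac1N\int u\cdot\nabla\log h\,d\pi+O(1/N).$$
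Apply this to the tame field $(\mathcal Su)u$. Since $\mathcal S(\phi u)=\phi\,\mathcal Su+N^{-1}\nabla\phi\cdot u$, we obtain
$$\int(\mathcal Su)^2d\pi\le c\big(\sqrt{\mathcal I(\pi)}+1/N\big). \tag{8}$$

Let $\pi_t$ be the law of $x_t$. Its entropy relative to $\pi_G$ has time derivative $-N\mathcal I(\pi_t)$. It remains to bound this entropy at $t=1$.

Rescale the sphere to radius $\sqrt N$. By (R1), the Bakry–Émery curvature of the dynamics is then bounded below independently of $N$. Wang's Harnack inequality [19] gives
$$\big(\mathbb E_xF(x_1)\big)^2\le e^{cN}\,\mathbb E_yF(x_1)^2\qquad\text{for all }x,y,$$
because the squared diameter is $O(N)$. Integrating $y$ against $\pi_G$ shows that the density of $\pi_1$ has squared $L^2(\pi_G)$ norm at most $e^{cN}$. By Jensen's inequality its relative entropy is at most $cN$.

Thus $\int_1^\infty\mathcal I(\pi_t)dt\le c$ for every initial law. The lemma follows from (8) and Markov's inequality. ∎

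Fix a countable list $u_1,u_2,\dots$ of tame fields. A *stationary sequence* is a regular sequence $f_N$ together with points $x=x_N$ such that $\mathcal Su_j(x)\to0$ for each $j$. We allow $N$ to run through a subsequence.

Suppose that a property holds eventually along every stationary sequence. Then there is $n$ such that it holds whenever
$$N\ge n,\qquad f\in\Omega_N,\qquad \max_{j\le n}|\mathcal Su_j(x)|\le1/n. \tag{9}$$
Indeed, counterexamples for $n=1,2,\dots$ would form a stationary sequence. By Lemma 2, the property then holds at long times.

## II. Distribution of the force over the modes

Define
$$\nu_x=\sum_i(v_i\cdot g)^2\,\delta_{z_i},\qquad \gamma(x)=2Tf(x)-1 .$$
The parameter $\gamma$ vanishes at the paramagnetic energy. Put $\theta=(p-1)T$ and introduce the probability measure
$$\rho_\theta(dz)=\frac{\sigma^2\,\rho(dz)}{\sigma^2+\theta^2-\theta z}+\Big(1-\frac{T_1^2}{T^2}\Big)_+\delta_{z_*}(dz),\qquad z_*=(p-1)T+\frac p{2T}.$$
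Stieltjes inversion shows that its transform is $G/(1-\theta G)$. The atom is present exactly when $T>T_1$, and
$$z_*-2\sigma=(p-1)(T-T_1)^2/T. \tag{10}$$

**Theorem 1.** *Let $p\ge3$, $T>0$ and $\epsilon>0$. At long times, $\nu_x$ is within bounded-Lipschitz distance $\epsilon$ of*
$$\frac p2\big[\rho+\gamma(x)\,\rho_\theta\big]. \tag{11}$$

*Proof.* Take as fields the real and imaginary parts of $u=\mathcal Rg$, where $\mathcal R=(z-A)^{-1}$ and $z$ runs through a countable dense subset of the upper half plane. Along a stationary sequence we may assume that $f(x)$ converges and that $\nu_x\to\nu$. Then $g\cdot u$ tends to the Stieltjes transform $G_\nu(z)$ of $\nu$.

The vector $u$ is tangent, so (7) gives
$$Du\equiv\mathcal R\big[A-pfI+M_u-(p-1)(g\cdot u)I\big].$$
By (6), the weight of the pair $(M_u,M(x))$ is zero. Hence $\operatorname{tr}\mathcal RM_u\to0$. Also $\operatorname{tr}\mathcal R\to G$ and $\operatorname{tr}\mathcal RA\to\sigma^2G^2$. The condition $\mathcal Su\to0$ becomes
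$$\sigma^2G^2-pfG-(p-1)GG_\nu+\beta G_\nu=0 .$$
Since $G(z)$ is not real, we can solve for $G_\nu$:
$$G_\nu=G\,\frac{pf-\sigma^2G}{\beta-(p-1)G}=\frac p2\Big[G+\gamma\,\frac G{1-\theta G}\Big].$$
This identifies $\nu$ with (11). ∎

The mass and the first moment of (11) are $|g|^2=pTf$ and $g\cdot Ag=\sigma^2T\gamma$. These are the stationarity conditions of the two equations in [7]. Theorem 1 supplies all the higher moments.

**Corollary.** *For every $\epsilon>0$, the following hold at long times.*

*(a) If $T>T_1$, then $f\ge\beta/2-\epsilon$. Moreover, either $f\le\beta/2+\epsilon$ or $A$ has an eigenvalue within $\epsilon$ of $z_*$.*

*(b) If $T\le T_1$, the modes with $|z_i|\ge2\sigma+\epsilon$ have total weight at most $\epsilon$ in $\nu_x$. Moreover,*
$$f\ge\frac1{T_1}-\frac T{2T_1^2}-\epsilon .$$

*Proof.* The limit $\nu$ in the previous proof is a positive measure. If $T>T_1$, its atom at $z_*$ forces $\gamma\ge0$, and $\gamma>0$ requires an eigenvalue converging to $z_*$. If $T\le T_1$, then $\nu$ is supported in $[-2\sigma,2\sigma]$. Positivity of its density near $2\sigma$ gives $\gamma\ge-(1-T/T_1)^2$. ∎

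The energy bound in (b) approaches the threshold level linearly in $T$. Convergence to this level as $T\to0$ was proved in [4], with stronger control in time and probability.

Unlike the density of modes, (11) changes shape with the temperature of a quench. If $T$ is so large that $z_*>K$, part (a) gives $\gamma=0$, and the force is distributed semicircularly. On the other hand, from a start independent of $J$ one has $f\le1/T_1$ on bounded time intervals, with probability tending to one [4, Theorem 1.7]. Thus $\gamma\le2T/T_1-1<0$ for $T<T_1/2$.

With the asymptotic energy of Cugliandolo and Kurchan [20], which is the one used in [2], the change occurs exactly at $T_d$. One finds $\gamma=0$ above $T_d$, and $\gamma=q^{p-1}[(p-1)(1-q)-1]<0$ below it, where $q$ is the threshold overlap. We do not prove this value of the energy, and our theorems do not use it.

## III. Isolated modes and the dynamical transition

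### A. Above the transition

Theorem 1 does not detect modes orthogonal to the force. The next result covers all modes.

**Theorem 2.** *Let $p\ge3$, $T>T_d$ and $\epsilon>0$. There is $\delta>0$ such that, at long times,*
$$|f(x)-\beta/2|\le\delta\quad\Longrightarrow\quad\|A(x)\|\le2\sigma+\epsilon .$$

By (R3) we always have $z_1\ge2\sigma-o(1)$, so the theorem locates the lowest mode at the edge. For $T>T_1$ it combines with part (a) of the Corollary into an equivalence: at long times, isolated modes are present exactly when the energy is not paramagnetic.

To prove the theorem, add the condition $|f-\beta/2|\le1/n$ to (9) and take $\delta=1/n$. It is then enough to exclude a stationary sequence with $f(x)\to\beta/2$ and $\|A(x)\|>2\sigma+\epsilon$.

#### 1. Test fields

Put $\lambda=1+\mu$ and
$$b(y)=\chi(|y|)\big(\beta\nabla f(y)-\lambda y\big),$$
where $\chi$ is smooth, compactly supported and equal to one on $[0,2]$. Consider the auxiliary process
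$$dy_t=b(y_t)dt+\sqrt{2/N}\,dB_t,\qquad y_0=x,$$
with generator $\mathcal L=N^{-1}\Delta+b\cdot\nabla$. Averaging over the noise only, define
$$m_t(x)=\mathbb Ey_t,\qquad \Phi_{s,t}(x)=\mathbb E\,y_s\cdot y_{s+t}.$$
The vector $m_t$ plays the role of the local magnetisations of [2]. We have $\partial_tm_t=\mathcal Lm_t$ and $\partial_s\Phi_{s,t}=\mathcal L\Phi_{s,t}$. Also $Dm_t=\mathbb EU_t$, where $U_t=\partial y_t/\partial x$.

All derivatives of $b$ are bounded. By Gronwall's lemma, all derivatives of the map $x\mapsto y_t$ are bounded independently of $N$ and of the noise. Hence $m_t$, $\Phi_{s,t}$ and their time derivatives are tame, uniformly on bounded time intervals.

Choose $\psi\in C_c^\infty$ with $\psi\ge0$, such that $\psi=0$ for $|z|\le2\sigma+\epsilon/2$ and $\psi=1$ for $2\sigma+\epsilon\le|z|\le K$. Define
$$W=\nabla^3f[A\psi(A)],\qquad\text{so that}\qquad W(x)=\sum_jz_j\psi(z_j)\,\nabla^3f(x)[v_j,v_j].$$
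By (R2), $A\psi(A)$ has bounded rank everywhere. Its directional derivatives of any given order are limits of finite differences, so they also have bounded rank. Therefore $W$ is tame.

Our list consists of the fields of Section II and, for rational $s,t\ge0$, the fields
$$\nabla\Phi_{s,t},\qquad Dm_t^T\,w\quad\text{with } w\in\{m_s,\ \psi(A)m_s,\ W\}.$$
If $f(x)\to\beta/2$, then $b(x)=\beta g-x+o(1)$. The conditions $\mathcal Su\to0$ therefore read
$$\partial_s\Phi_{s,t}=o(1),\qquad w\cdot\partial_tm_t=-\operatorname{tr}(Dw^TDm_t)+o(1). \tag{12}$$
By equicontinuity, they hold uniformly for real $s,t$ in bounded intervals.

#### 2. Correlation and response

**Lemma 3.** *At any temperature, along a stationary sequence with $f(x)\to\beta/2$,*
$$y_s\cdot y_t\to C(|t-s|),\qquad \operatorname{tr}U_t\to-C'(t)$$
*in probability, where $C$ solves (2). Moreover $|m_t|^2\to C(2t)$.*

*Proof.* Pass to a subsequence along which $x\cdot m_t$ converges locally uniformly, and call the limit $C(t)$. The first identity in (12) gives $\mathbb E\,y_s\cdot y_{s+t}\to C(t)$.

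As a function of the Brownian path, $y_t$ is $O(N^{-1/2})$-Lipschitz in the Cameron–Martin norm. The Gaussian Poincaré inequality gives, for every unit vector $v$ independent of the noise,
$$\operatorname{Var}(y_s\cdot y_t)+\operatorname{Var}(v\cdot y_t)=O(1/N). \tag{13}$$
Thus $y_s\cdot y_t\to C(|t-s|)$, and in particular $|y_t|\to1$. Use this on a fine time grid, and bound the drift and the Brownian increments between grid points. It follows that $|y_t|\le2$ throughout any bounded interval, with probability tending to one.

On that event,
$$U_t=e^{-\lambda t}\sum_{n\ge0}\beta^n\int_{t>t_1>\dots>t_n>0}M(y_{t_1})\cdots M(y_{t_n})\,dt_1\cdots dt_n. \tag{14}$$
The series converges in norm, uniformly in $N$. By (5), $\operatorname{tr}U_t$ tends to a sum $R(t)$ over non-crossing pairings with weights $\xi''(C(t_i-t_j))$. This form of the response function appears in [21]. Splitting the sum according to the partner of the first factor gives
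$$R'(t)=-\lambda R(t)+\beta^2\int_0^t\xi''(C(t-s))R(t-s)R(s)\,ds,\qquad R(0)=1. \tag{15}$$

The second identity in (12), with $w=m_0$, gives $C'=-R$. The left side of (2) therefore vanishes at $t=0$, and its derivative vanishes by (15). So $C$ solves (2), and the limit does not depend on the subsequence.

Finally take $w=m_s$ in (12). The trace is symmetric in $s$ and $t$, so $(\partial_s-\partial_t)(m_s\cdot m_t)\to0$. Hence $|m_t|^2=x\cdot m_{2t}+o(1)$. ∎

#### 3. Isolated modes are orthogonal to the magnetisation

From now on $j$ runs over the boundedly many indices with $\psi(z_j)>0$. The proof of Theorem 1, with $\gamma=0$, gives $g\cdot v_j\to0$.

Let $\omega$ be a smooth function which equals one for $|z|\le2\sigma+\epsilon/4$ and vanishes for $|z|\ge2\sigma+\epsilon/3$. Let $\mathcal R_j$ be the function $\omega(z)/(z_j-z)$ applied to $A$, and put
$$V_j=\mathcal R_j\big[M_{v_j}-(p-1)(g\cdot v_j)I\big]=\mathcal R_jM_{v_j}+o(1).$$

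For $\varphi(z)=\psi(z)$ or $\varphi(z)=z\psi(z)$, first order perturbation theory gives
$$D_a\varphi(A)=\sum_{i,l}\frac{\varphi(z_i)-\varphi(z_l)}{z_i-z_l}\,\big(v_i\cdot(D_aA)v_l\big)\,v_iv_l^T .$$
The sum is over a full eigenbasis of $\mathbb R^N$, and the quotient means $\varphi'(z_i)$ when $z_i=z_l$. Terms with both eigenvalues in $[-2\sigma-\epsilon/4,2\sigma+\epsilon/4]$ vanish. Terms with both outside are bounded in number. Applying (7) to the remaining terms gives, as linear maps of $a$,
$$D_a\varphi(A)\equiv\sum_j\varphi(z_j)\big[(V_ja)v_j^T+v_j(V_ja)^T\big].$$
Consequently
$$D\big(\psi(A)m_s\big)\equiv\sum_j\psi(z_j)(v_j\cdot m_s)V_j,\qquad DW\equiv\sum_jz_j\psi(z_j)\big[M_{v_jv_j}+2M_{v_j}V_j\big]. \tag{16}$$

Approximate $\mathcal R_j$ by a polynomial in $A$, insert (14), and use (5) and (6). The pair $(M_{v_j},M(x))$ has weight zero, so $M_{v_j}$ must be paired with a factor $M(y_s)$. Writing $U_{t,s}=U_tU_s^{-1}$, we get
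$$\operatorname{tr}(M_{v_j}\mathcal R_jU_t)=\beta\int_0^t\xi'''(x\cdot y_s)(v_j\cdot y_s)\operatorname{tr}(\mathcal R_jU_{t,s})\operatorname{tr}U_s\,ds+o(1)$$
in probability. With (13), this gives on bounded time intervals
$$|\operatorname{tr}(V_j^TDm_t)|\le c\int_0^t|v_j\cdot m_s|\,ds+o(1).$$

Put $\Psi(t)=\sum_j\psi(z_j)(v_j\cdot m_t)^2$. Use (12) with $w=\psi(A)m_s$ at $s=t$. By (16) and the Cauchy–Schwarz inequality,
$$|\Psi'(t)|\le c\sup_{s\le t}\Psi(s)+o(1).$$
Since $\Psi(0)=0$, Gronwall's lemma gives $\Psi\to0$. Using (13) again,
$$\psi(z_j)\,\mathbb E(v_j\cdot y_t)^2\to0, \tag{17}$$
uniformly on bounded time intervals.

#### 4. A conserved quantity

We now evaluate $\operatorname{tr}(DW^TU_t)$ from (16). By (6) and (17), every pairing of $M_{v_j}$ or $M_{v_jv_j}$ with a factor $M(y_s)$ is negligible. In $\operatorname{tr}(M_{v_j}\mathcal R_jM_{v_j}U_t)$, the two factors $M_{v_j}$ must therefore be paired with each other. This contributes $(p-2)\sigma^2\operatorname{tr}\mathcal R_j\operatorname{tr}U_t$. Since $\operatorname{tr}\mathcal R_j=G(z_j)+o(1)$,
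$$\operatorname{tr}(DW^TDm_t)=\kappa\operatorname{tr}Dm_t+o(1),\qquad \kappa=2(p-2)\sigma^2\sum_jz_j\psi(z_j)G(z_j).$$

Comparing (12) for $w=W$ and for $w=m_0$, we find the conservation law
$$(W-\kappa x)\cdot m_t=(W-\kappa x)\cdot x+o(1). \tag{18}$$
Homogeneity gives $\nabla^3f(x)[x,v_j,v_j]=(p-2)z_j$. For $|z|>2\sigma$ we also have $z-2\sigma^2G(z)=\operatorname{sgn}(z)\sqrt{z^2-4\sigma^2}$. Thus (18) and Lemma 3 imply
$$(p-2)\sum_j\psi(z_j)\,|z_j|\sqrt{z_j^2-4\sigma^2}\ \le\ |W-\kappa x|\,\sqrt{C(2t)}+o(1). \tag{19}$$

The norm $|W-\kappa x|$ is bounded independently of $N$ and $t$. If $\|A\|>2\sigma+\epsilon$, the left side is bounded below by a positive constant. For $T>T_d$ and $t$ large, this contradicts (3). Theorem 2 is proved. ∎

### B. At and below the transition

The condition $T>T_d$ entered only in the last step. The next example shows that it is needed. Note that $T_d>(2e)^{-1/2}$ for every $p$.

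**Theorem 3.** *For every $T_->0$ there is $p_0$ with the following property. Let $p\ge p_0$, $T_-\le T\le T_d$, $t_1<\infty$ and $\epsilon>0$. With probability tending to one, there is an initial configuration such that, at each $t\le t_1$,*
$$|f(x_t)-\beta/2|\le\epsilon\qquad\text{and}\qquad z_1(x_t)\ge\tfrac52\sigma$$
*with probability at least $1-\epsilon$ over the noise.*

*Proof.* Let $(x_0,v)$ be a uniform orthonormal pair, independent of $f$. Define
$$f^0(y)=f(y)+\tfrac\beta2(x_0\cdot y)^p,\qquad f^1(y)=f^0(y)+3\sigma(x_0\cdot y)^{p-2}(v\cdot y)^2 .$$

*Step 1: $f^1$ is indistinguishable from $f$.* Condition on $v$. The couplings of $f^1$ are a random shift of $J$. The second moment of the likelihood ratio is the mean exponential of the scalar product of two independent shifts. It equals
$$\mathbb E\exp\Big[N\Big(\frac{\beta^2}2r^p+18\,r^{p-2}\Big)\Big],$$
where $r$ has density proportional to $(1-r^2)^{(N-4)/2}$.

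Choose $p_0\ge5$ so large that, for $p\ge p_0$ and $|r|<1$,
$$\big(\tfrac12T_-^{-2}+18\big)|r|^{p-2}\le-\tfrac14\log(1-r^2).$$
After rescaling $r$ by $\sqrt N$, dominated convergence shows that the second moment tends to one. The laws of $f^1$ and $f$ are therefore at total variation distance $o(1)$. It suffices to prove the claim for $f^1$, starting from $x_0$.

*Step 2: dynamics in $f^0$.* Let $x^0_t$ solve (1) for $f^0$, starting from $x_0$. By Bayes' formula, the law of $x_0$ given $f^0$ is the Gibbs measure of $f^0$. Hence $(f^0,x_t^0)$ has the same law as $(f^0,x_0)$. In particular $f^0(x_t^0)\to\beta/2$. Moreover $A^0(x^0_t)$ has the spectrum of a Gaussian orthogonal ensemble (GOE) matrix with edges $\pm2\sigma$.

Adding a term whose Hessian has rank one preserves regularity. Since $\mathcal I(\pi_G)=0$, inequality (8) shows that every subsequence has a further subsequence along which $(f^0,x_0)$ is almost surely stationary. Lemma 3 therefore applies.

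Drive $x_t^0$ and $y_t$ by the same noise. The drift of $x^0_t$ is $b(x_t^0)+o(1)$, and the martingale parts differ by $O(N^{-1/2})$ in $L^2$. By Gronwall's lemma, $|x_t^0-y_t|\to0$. Thus $x_0\cdot x_t^0\to C(t)$ in probability.

*Step 3: dynamics in $f^1$.* Given $f^0$, $x_0$ and the noise, $v$ is uniform in $x_0^\perp$. Hence $v\cdot x_t^0\to0$, and the gradient of $f^1-f^0$ at $x_t^0$ tends to zero. A second use of Gronwall's lemma gives $|x_t^1-x^0_t|\to0$. It follows that $f^1(x^1_t)\to\beta/2$ and, in operator norm,
$$A^1(x_t^1)=A^0(x_t^0)+\theta_t\,vv^T+o(1),\qquad \theta_t=6\sigma C(t)^{p-2}.$$
By (3), $\theta_t>6\sigma/e$.

For $z>2\sigma$ we have $v\cdot(z-A^0)^{-1}v\to G(z)$. As usual for a rank one perturbation [22], the top eigenvalue tends to the root of $\theta_tG(z)=1$. This root is $\theta_t+\sigma^2/\theta_t>2.6\,\sigma$.

This proves the claim on any finite time grid. It extends to all $t\le t_1$, because $f^1$ and $z_1$ are Lipschitz in $x$ and $\mathbb E|x^1_t-x^1_s|^2\le c|t-s|$. ∎

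## IV. The isolated mode of TAP states

We now show that the mode at $z_*$ does occur. Put
$$\zeta(q)=\beta\sigma q^{p/2-1}(1-q),\qquad \lambda_q=\frac1{1-q}+\mu(1-q^{p-1}).$$
The function $\zeta(q)$ decreases on $(1-2/p,1)$. It exceeds $\zeta_0$ somewhere in this interval exactly when $T<T_{TAP}$, where
$$T_{TAP}=\frac{T_1\sqrt{Y_p}}{\zeta_0},\qquad Y_p=4\Big(1-\frac1p\Big)^2\Big(1-\frac2p\Big)^{p-2}.$$
This is the temperature at which the last TAP states disappear [13,23].

**Theorem 4.** *For $p\ge5$ one has $T_1<T_{TAP}$. Let $T_1<T<T_{TAP}$, let $q\in(1-2/p,1)$ satisfy $\zeta(q)>\zeta_0$, and let $\epsilon>0$. There is $c>0$ such that, with probability tending to one, some initial law has the following property. At every $t\le e^{cN}$, with probability at least $1-\epsilon$,*
$$|T+pf-T\lambda_q|\le\epsilon,\qquad |z_1-z_*|\le\epsilon,\qquad |z_2-2\sigma|\le\epsilon .$$
*Thus exactly one mode is detached from the left edge of $\mathcal H$, at the distance (10).*

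*Proof.* We have the expansion
$$\log\frac{Y_p}4=-2+\sum_{k\ge2}\frac{2(2^k-k-1)}{k(k+1)}\,p^{-k}.$$
It shows that $0.54<4e^{-2}<Y_p\le Y_3=16/27$.

At $\zeta^2=0.54$, the right side of (4) is increasing in $p$ for $p\ge5$. At $p=5$ it exceeds $2.002-2.852+0.878>0$. Hence $\zeta_0^2<0.54<Y_p$, which proves $T_1<T_{TAP}$. Since $T>T_1$, we also have $\zeta(q)^2<Y_p<1$.

We may take $\epsilon$ small. Appendix B constructs an initial law $\pi_0$ with two properties. First, with $\pi_0$-probability $1-o(1)$,
$$|T+pf-T\lambda_q|\le\epsilon\qquad\text{and}\qquad z_2\le2\sigma+\epsilon. \tag{20}$$
Second, $\pi_t$ is within total variation distance $o(1)$ of $\pi_0$, uniformly for $t\le e^{cN}$.

The energy in (20) corresponds to
$$\gamma=\frac{\lambda_q-1}\mu-1=\frac{q}{\mu(1-q)}\big[1-\mu q^{p-2}(1-q)\big].$$
This is positive, because $T>T_d$. By part (a) of the Corollary, at some bounded time $A$ has an eigenvalue within $\epsilon$ of $z_*$ with probability at least $1-\epsilon/2$. By (20), this eigenvalue is $z_1$. The total variation bound transfers the statement to every $t\le e^{cN}$. Finally, $z_2\ge2\sigma-o(1)$ by (R3). ∎

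As an example, take $T=2T_1$ and $q=(p-2)/(p-1)$. Then $\zeta(q)>1/(2\sqrt e)$, whereas $\zeta_0\to0$ as $p\to\infty$ by (4). So the theorem applies for large $p$. The left edge and the lowest eigenvalue of $\mathcal H$ are respectively
$$\frac p{2T}\,(1-q^{p-1})>0\qquad\text{and}\qquad-\frac p{2T}\,q^{p-1}<0 .$$
The density of modes suggests a locally convex energy. Yet the configurations visited have exactly one unstable direction, and the system stays in the same state for an exponentially long time.

## V. Conclusion

The semicircle of [2] describes the whole spectrum at long times, including its extreme eigenvalues, provided that $T>T_d$ and the energy is paramagnetic. The first condition is sharp for large $p$, and the second cannot be removed for any $p\ge5$. The link with the dynamical transition is inequality (19): at the paramagnetic energy, an isolated mode can survive only if the correlation function has a plateau. The eigenvectors carry further information, since by (11) any departure from the paramagnetic energy changes the distribution of the force over the modes.

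Two questions remain. Theorem 3 is proved only for large $p$ and uses an initial condition correlated with the couplings, so the sharpness of $T_d$ for small $p$ is open. We have also not decided whether isolated modes appear during ageing after a random quench below $T_d$. By the Corollary, such modes would have to be asymptotically orthogonal to the force.

## Appendix A: Proof of Lemma 1

We use nets and Gaussian concentration, as in [3]. Property (R1) follows from the standard bound $O(\sqrt N)$ on the operator norm of the tensor $J$. This bound holds with probability $1-e^{-cN}$.

Fix $y_1,\dots,y_n$ in the unit ball. Restrict the matrices $M(y_i)$ to the orthogonal complement of their span. The restrictions are jointly GOE, with off-diagonal covariances $\xi''(y_i\cdot y_j)/N$. They are bounded linear combinations of $n$ independent GOE matrices. Asymptotic freeness [24] gives (5) in probability, at a rate independent of the $y_i$.

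The map $J\mapsto M(y)$ is $O(N^{-1/2})$-Lipschitz for the Frobenius norm. On the set where (R1) holds, the left side of (5) is therefore $O(1/N)$-Lipschitz in $J$. Extend it to a Lipschitz function of all $J$. By Gaussian concentration, a deviation of size $\epsilon$ has probability at most $e^{-c\epsilon^2N^2}$. A union bound over a net of $e^{O(N)}$ points, together with (R1) and homogeneity, proves (R3).

For (R2), fix $x$. Consider the Frobenius distance from $A(x)$ to the set of matrices of norm at most $2\sigma+\epsilon/4$. It is $O(N^{-1/2})$-Lipschitz in $J$, and its median is zero for large $N$. If $k$ eigenvalues exceed $2\sigma+\epsilon/2$ in modulus, this distance is at least $\epsilon\sqrt k/4$. The probability of this event is at most $e^{-ck\epsilon^2N}$.

For $k$ large, we can take a union bound over a net of mesh proportional to $\epsilon$. Weyl's inequality and (R1) then extend the estimate to the whole sphere. A diagonal argument in $n$ and $\epsilon$ defines $\Omega_N$. ∎

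## Appendix B: Metastable bands

The construction follows [12,13], with additional control of the energy and of $z_2$. Let $q\in(1-2/p,1)$ satisfy $\zeta_0<\zeta(q)<1$. Write $\bar\zeta=\zeta(q)$ and $E=E(\bar\zeta)$.

**The band around a critical point.** Condition on $g(x_*)=0$ and $f(x_*)=E$ at a fixed point $x_*$. On the slice $x\cdot x_*=\sqrt r$, the field $f$ has mean $Er^{p/2}$ and covariance $\xi_r(t)/N$, where
$$\xi_r(t)=\xi(r+(1-r)t)-\xi(r)-\xi'(r)(1-r)t .$$
Here $t$ is the overlap of the normalised components orthogonal to $x_*$. The mean partition function of the slice has exponential rate
$$F(r)=\tfrac12\log(1-r)+\beta Er^{p/2}+\tfrac12\beta^2\xi_r(1).$$
Differentiation gives
$$2(1-r)F'(r)=-\big(\zeta(r)-\bar\zeta\big)\big(\zeta(r)-\bar\zeta^{-1}\big).$$
So $q$ is a strict local maximum of $F$. Choose $\eta$ so small that $q$ is the unique maximum over the band
$$\mathcal B=\{x:\ |x\cdot x_*-\sqrt q|\le2\eta\}.$$
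For a set $\mathcal D$, write $Z(\mathcal D)=\int_{\mathcal D}e^{N\beta f}dx$, with $dx$ the uniform probability measure.

**Lower bound.** For $0\le t<1$,
$$\beta^2\xi_q''(t)(1-t)^2=\zeta\big(q+(1-q)t\big)^2<1 .$$
Dividing by $(1-t)^2$ and integrating twice gives the replica symmetry condition of Section I B for $\xi_q$. Since $f$ is Lipschitz with high probability, the free energy of the slice passes to a thin band around it. Gaussian concentration of $N^{-1}\log Z(\mathcal B)$ then gives, for each $\delta>0$,
$$Z(\mathcal B)\ge e^{N(F(q)-\delta)}$$
with conditional probability at least $1-e^{-cN}$.

**Upper bound.** Let $\mathcal B'$ be the set of $x\in\mathcal B$ at which $|x\cdot x_*-\sqrt q|\ge\eta$ or (20) fails. Fix $x$ on the slice $r$, and weight the law of the disorder by $e^{N\beta f(x)}$.

Under this weight, $f(x)$ is Gaussian with variance $O(1/N)$ and mean $f_r=Er^{p/2}+\beta\xi_r(1)$. Substitution gives $1+\beta pf_q=\lambda_q$.

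The restriction of $M(x)$ to $\{x,x_*\}^\perp$ is a GOE matrix independent of $f(x)$ and $\nabla f(x_*)$. Its top eigenvalue bounds $z_2(x)$ by interlacing, and it exceeds $2\sigma+\epsilon$ with exponentially small probability.

These facts control the slices with $r$ close to $q$, and the strict maximum of $F$ controls the others. Hence $\mathbb EZ(\mathcal B')\le e^{N(F(q)-4\delta)}$ for some $\delta>0$. By Markov's inequality and the lower bound,
$$Z(\mathcal B')\le e^{-\delta N}Z(\mathcal B) \tag{B1}$$
with conditional probability at least $1-e^{-cN}$.

Conditioning on $f(x_*)=E'$ instead only adds $(E'-E)(x\cdot x_*)^p$ to $f$. This changes $f$ by at most $|E'-E|$ and does not affect the GOE restriction. Running the argument with $\epsilon/2$ shows that (B1) holds uniformly for $E'\in[E,E+\eta']$, if $\eta'$ is small.

**Existence of a centre.** By [16,17], with probability tending to one there are $e^{N(\Sigma(\bar\zeta)+o(1))}$ critical points with $f\in[E,E+\eta']$. We count those violating (B1) with the Kac–Rice formula, and apply the Cauchy–Schwarz inequality to the determinant and the indicator. On the tangent plane,
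$$\frac1{2N}\log\mathbb E\det(pE'-A)^2\le\int\log(pE'-z)\,\rho(dz)+o(1).$$
To see this, note that $pE'>2\sigma$. Replace $\log|pE'-z|$ by a Lipschitz majorant which agrees with it on $[-2\sigma,2\sigma]$, and use Gaussian concentration.

The right side is the exponent of the determinant in the first moment computation of [16]. So the mean number of violating points is at most $e^{N(\Sigma(\bar\zeta)-c/2+o(1))}$. With probability tending to one, some critical point $x_*$ satisfies (B1).

**Trapping.** Take $\pi_0=\pi_G(\cdot\,|\,\mathcal B)$. Then (B1) gives (20). By invariance of the Gibbs measure, $\pi_t\le\pi_G/\pi_G(\mathcal B)$ for all $t$. In particular $\pi_t(\mathcal B')\le e^{-\delta N}$.

The overlap $x_t\cdot x_*$ has bounded drift, and its martingale part has quadratic variation at most $2t/N$. For a small fixed $\tau$, it therefore moves by $\eta$ within a time $\tau$ with probability at most $e^{-cN}$. To leave $\mathcal B$, the process must make such a move or lie in $\mathcal B'$ at a multiple of $\tau$.

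A union bound gives $\pi_t(\mathcal B^c)=o(1)$, uniformly for $t\le e^{c'N}$. Since $\pi_t\le\pi_0$ on $\mathcal B$, the total variation distance between $\pi_t$ and $\pi_0$ is at most $\pi_t(\mathcal B^c)$. ∎

## References

[1] T. Keyes, *J. Phys. Chem. A* **101**, 2921 (1997).

[2] G. Biroli, *Dynamical TAP approach to mean field glassy systems*, cond-mat/9909415, Section IV and Appendix B.

[3] E. Subag, *Comm. Pure Appl. Math.* **74**, 1021 (2021).

[4] M. Sellke, *The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses*, arXiv:2305.07956.

[5] V. Ros, G. Biroli and C. Cammarota, *EPL* **126**, 20003 (2019).

[6] A. Pacco, G. Biroli and V. Ros, *J. Phys. A* **57**, 07LT01 (2024).

[7] G. Ben Arous, R. Gheissari and A. Jagannath, *Bounding flows for spherical spin glass dynamics*, arXiv:1808.00929.

[8] L. F. Cugliandolo, D. S. Dean and J. Kurchan, *Phys. Rev. Lett.* **79**, 2168 (1997).

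[9] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, *Locally stationary distributions: a framework for analyzing slow-mixing Markov chains*, FOCS (2024).

[10] P. Mazur, *Physica* **43**, 533 (1969).

[11] A. Montanari, D. Reichman and O. Zeitouni, *On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors*, NeurIPS (2015).

[12] E. Subag, *Invent. Math.* **210**, 135 (2017).

[13] G. Ben Arous and A. Jagannath, *Shattering versus metastability in spin glasses*, arXiv:2104.08299.

[14] A. Crisanti, H. Horner and H.-J. Sommers, *Z. Phys. B* **92**, 257 (1993).

[15] A. Dembo, A. Guionnet and C. Mazza, *J. Stat. Phys.* **126**, 781 (2007), Proposition 1.4. See also A. Dembo and E. Subag, arXiv:2503.23342, Section 1.2.

[16] A. Auffinger, G. Ben Arous and J. Černý, *Comm. Pure Appl. Math.* **66**, 165 (2013).

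[17] E. Subag, *The complexity of spherical p-spin models: a second moment approach*, arXiv:1504.02251, Corollary 2.

[18] M. Talagrand, *Probab. Theory Relat. Fields* **134**, 339 (2006); W.-K. Chen, *Electron. J. Probab.* **18**, no. 94 (2013).

[19] F.-Y. Wang, *Probab. Theory Relat. Fields* **109**, 417 (1997).

[20] L. F. Cugliandolo and J. Kurchan, *Phys. Rev. Lett.* **71**, 173 (1993).

[21] A. Guionnet and C. Mazza, *Probab. Theory Relat. Fields* **131**, 493 (2005).

[22] F. Benaych-Georges and R. R. Nadakuditi, *Adv. Math.* **227**, 494 (2011).

[23] A. Barrat, R. Burioni and M. Mézard, *J. Phys. A* **29**, L81 (1996).

[24] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010), Chapter 5.
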